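# On the exact range of validity and the size of Popov–Belevitch–Hautus tests for functional observability and output controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional observability and output controllability express that a prescribed part of the state of a linear system can be estimated or steered. The generalized Popov–Belevitch–Hautus (PBH) tests for these properties are read directly from the system matrices, but they can give the wrong answer. Here, we give necessary and sufficient conditions on the system and functional matrices for each test to be valid for every choice of sensors or actuators. We then determine how large a valid test must be if its matrices are to remain affine in the system data and polynomial in one complex parameter. For functional observability of $n$-state systems with Jordan blocks of size at most $\nu$, the least number of columns is $\Theta(\nu n)$, and it is $(1-o(1))\nu n$ when $\nu=o(n)$. For output controllability, it is $\Theta(n^2)$ in the worst case over the number of targets, even for diagonalizable single-input systems. Up to a constant factor, the lower bounds hold for any logical combination of such rank conditions imposed at all values of the parameter.

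**Keywords:** functional observability; output controllability; Hautus lemma; Jordan chains; lower bounds.

## 1. Introduction

In many estimation and control problems, only a target vector $z=Fx$ is of interest, rather than the whole state $x\in\mathbb R^n$. A linear time-invariant system is functionally observable when its inputs and outputs determine $z$ (Fernando et al., 2010). It is output controllable when its inputs can bring $z$ to any value (Bertram and Sarachik, 1960). For $F=I_n$, both properties are decided by the PBH tests (Hautus, 1969), whose matrices have dimension of order $n$ and involve no products of system matrices.

Small tests of this kind were proposed for functional observability by Moreno (2001) and Jennings et al. (2011), and for output controllability by Schönlein (2023). Neither is sufficient in general. Zhang et al. (2025) showed that the first is valid for diagonalizable systems. Montanari et al. (2025) proved its validity when, at each repeated eigenvalue seen by $F$, the lead columns of $F$ in Jordan coordinates are linearly independent (LI). Criteria without assumptions have been obtained from Jordan decompositions (Zhang et al., 2025), generalized eigenspaces (Danhane et al., 2023), and, for detectability, multiplicities of zeros (Di Loreto and Ébérard, 2025). Most recently, Fernando (2026) gave criteria for both properties in terms of the powers $(\lambda I-A)^j$, with $j$ up to the size of the largest Jordan block.

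These results leave two questions. The known assumptions for the original tests are only sufficient, so when exactly are those tests valid? And the unconditional criteria require powers, bases, or multiplicities, so could some other small matrix pencil, built directly from the data, decide these properties for all systems?

In this paper, we answer the first question and show that the answer to the second is no. Section 2 defines the tests under consideration and develops a method for bounding their size from below. Section 3 replaces the assumption of Montanari et al. (2025) by a condition on $(A,F)$ that is necessary and sufficient for validity under all output matrices, and does the same for a test of each order $k$. It then shows that the test of order $\nu$ has asymptotically the fewest columns possible for systems with Jordan blocks of size at most $\nu=o(n)$, and is optimal up to a constant for every $\nu$. Section 4 treats output controllability, for which diagonalizability neither validates the existing test nor permits a small one when there are many targets. Section 5 derives a consequence for the duality between the two properties.

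## 2. Preliminaries

A triple $\Sigma$ is either $(C,A;F)$ or $(A,B;F)$, with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$, $C\in\mathbb R^{q\times n}$, and $F\in\mathbb R^{r\times n}$. We write $\mathcal O$ and $\mathcal C$ for the observability and controllability matrices, and $\mathcal N=\ker\mathcal O\subseteq\mathbb C^n$. Let $A_\lambda=A-\lambda I$ and $\mathcal G_\lambda=\ker A_\lambda^n$. The standard basis vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $J_m$ is the nilpotent Jordan block with $J_me_1=0$ and $J_me_j=e_{j-1}$.

A *Jordan chain* at $\lambda$ is a list $v_1,\dots,v_h$ with $v_1\ne0$, $A_\lambda v_1=0$, and $A_\lambda v_j=v_{j-1}$. The *order* of $v\in\mathcal G_\lambda$ is the least $h$ with $A_\lambda^hv=0$. Given a Jordan basis, the *lead column* of a Jordan block is $Fv_1$, where $v_1$ is the eigenvector that begins the block.

**Definition 1.** Fix the dimensions of $\Sigma$. A *rank test* with $d\ge0$ parameters consists of a set $\mathcal S\subseteq\mathbb N^\ell$ and complex matrices $M_1(\lambda,\Sigma),\dots,M_\ell(\lambda,\Sigma)$. Their entries are polynomials in $\lambda\in\mathbb C^d$ and $\Sigma$, of total degree at most one in the entries of $\Sigma$. A triple *passes* if
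$$
\big(\operatorname{rank}M_1(\lambda,\Sigma),\dots,\operatorname{rank}M_\ell(\lambda,\Sigma)\big)\in\mathcal S,\qquad\forall\lambda\in\mathbb C^d .
$$
The *size* of the test is the total number of columns of the $M_i$. A *PBH test* is a rank test of the form
$$
\operatorname{rank}\begin{bmatrix}P(\lambda,\Sigma)\\ Q(\lambda,\Sigma)\end{bmatrix}=\operatorname{rank}P(\lambda,\Sigma),\qquad\forall\lambda\in\mathbb C^d,
$$
and its *width* is the number of columns of $P$. A test *decides* a property on a class of real triples if the members that pass are exactly those with the property.

A full-column-rank condition is the case $Q=I$. Thus the classical tests, transposed if necessary, have width $n$ and $d=1$. The set $\mathcal S$ can encode any logical combination of rank conditions. Conditions imposed only at eigenvalues are covered by including $\lambda I-A$ among the $M_i$.

The lower bounds rest on two lemmas. Their proofs use Chevalley's theorem on constructible sets and elementary dimension theory (Harris, 1992).

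**Lemma 1.** *Let $g,g_1,\dots,g_s$ be quadratic forms on a finite-dimensional complex space $L$. If $\operatorname{rank}(g+\sum_ic_ig_i)>s(s+1)$ for all $c\in\mathbb C^s$, then some $v\in L$ satisfies $g_1(v)=\dots=g_s(v)=0$ and $g(v)\neq0$.*

**Proof.** We use induction on $s$, the case $s=0$ being clear. Suppose that a nontrivial combination of the $g_i$ has rank at most $2s$. It then vanishes on a subspace of codimension at most $s$, on which one of the $g_i$ is redundant. Restriction to this subspace lowers ranks by at most $2s$. Since $s(s+1)-2s=(s-1)s$, the induction hypothesis applies.

Otherwise, every nontrivial combination of $g,g_1,\dots,g_s$ has rank at least $2s+1$. The differentials of these forms are dependent at $v$ exactly when $v$ is in the radical of such a combination. The combinations are parametrized by $\mathbb P^s$, so these points form a set of dimension at most $\dim L-s-1$. The cone $\{g_1=\dots=g_s=0\}$ has dimension at least $\dim L-s$, and hence contains a point at which $(g,g_1,\dots,g_s)$ is a submersion. The required $v$ exists near that point. $\square$

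**Lemma 2.** *Let $\Sigma(\xi)$, $\xi\in\mathbb R^e$, be an affine family of real triples, and consider a rank test with $d$ parameters. Suppose that real quadratic forms $g,g_1,\dots,g_s$ satisfy:*

*(a) $\operatorname{rank}(g+\sum_ic_ig_i)\ge2K$ for all $c\in\mathbb C^s$;*

*(b) they have a common real zero $\xi_0$ at which their differentials are LI;*

*(c) for real $\xi$ with $g_1(\xi)=\dots=g_s(\xi)=0$, the triple $\Sigma(\xi)$ fails the test if and only if $g(\xi)=0$.*

*Put $K'=K-s(s+5)/2$. Then the size of the test is at least $K'/(d+1)$. If it is a PBH test, its width is at least $K'-d$.*

**Proof.** Extend the family and the test to $\xi\in\mathbb C^e$, and let $\mathcal X=\{g_1=\dots=g_s=0\}$.

*Step 1: passage to complex data.* By (b), a unique irreducible component $\mathcal Y$ of $\mathcal X$ passes through $\xi_0$, and so does a unique component $\mathcal Z$ of $\mathcal X\cap\{g=0\}$. We have $\mathcal Z\subset\mathcal Y$, $\dim\mathcal Y=e-s$, and $\dim\mathcal Z=e-s-1$. By the implicit function theorem, real points are Zariski dense in both.

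The set $\mathcal B$ of points of $\mathcal Y$ that fail the test is constructible. By (c), $\mathcal B\cap\mathcal Z$ is dense in $\mathcal Z$, and $\mathcal Y\setminus\mathcal B$ is dense in $\mathcal Y$. Each of these sets therefore contains a nonempty Zariski open subset of the respective variety. In particular, $\mathcal Z$ is a component of the closure of $\mathcal B$.

Remove from $\mathcal Y$ the other components of that closure, the other components of $\mathcal X$, and the closure of $\mathcal Z\setminus\mathcal B$. None of these contains $\mathcal Z$. What remains is a Zariski open subset $\mathcal Y^\circ$ of $\mathcal X$ that meets $\mathcal Z$, and on which the test fails exactly at the points of $\mathcal Z$.

*Step 2: an obstruction.* Call an affine space $\zeta+L$, with $\zeta\in\mathcal Z$, *trapped* if $g$ vanishes on $(\zeta+L)\cap\mathcal X$ near $\zeta$. We claim that every trapped space satisfies
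$$
\operatorname{codim}L\ge K-s(s+3)/2=K'+s. \tag{1}
$$
If not, $L'=L\cap\bigcap_i\ker \mathrm dg_i(\zeta)$ has codimension less than $K-s(s+1)/2$. By (a), Lemma 1 applies on $L'$ and gives $v\in L'$ with all $g_i(v)=0$ and $g(v)\ne0$. Then $g_i(\zeta+tv)=0$ for all $t$, whereas $g(\zeta+tv)$ is a nonzero polynomial in $t$. This is a contradiction.

*Step 3: PBH tests.* Let $N$ be the width. The set
$$
\{(\lambda,[v],\xi)\in\mathbb C^d\times\mathbb P^{N-1}\times\mathcal Y^\circ:\ P(\lambda,\Sigma(\xi))v=0,\ \ Q(\lambda,\Sigma(\xi))v\ne0\}
$$
projects onto $\mathcal Z\cap\mathcal Y^\circ$. Hence its fiber over some $(\lambda,[v])$ is nonempty and has dimension at least $\dim\mathcal Z-(d+N-1)$. Let $\zeta$ be a point of this fiber.

The equations $P(\lambda,\Sigma(\xi))v=0$ define an affine space $\zeta+L$ containing the fiber, so $\operatorname{codim}L\le s+d+N$. Near $\zeta$, all points of this space satisfy $Qv\neq0$ and thus fail the test. By Step 1 the space is trapped, and (1) gives $N+d\ge K'$.

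*Step 4: general rank tests.* Let $N$ be the size. There are finitely many possible lists of ranks. The same count of dimensions therefore gives $\lambda\in\mathbb C^d$ and a list $(\rho_i)\notin\mathcal S$ such that
$$
\mathcal T=\{\xi\in\mathcal Y^\circ:\operatorname{rank}M_i(\lambda,\Sigma(\xi))=\rho_i\ \ \forall i\}\subseteq\mathcal Z
$$
has a component $\mathcal T_0$ of dimension at least $\dim\mathcal Y-d-1$.

Let $M(\xi)$ be the block diagonal matrix of the $M_i(\lambda,\Sigma(\xi))$, and put $\rho=\sum_i\rho_i$. Let $\mathcal Y'\subseteq\mathcal Y^\circ$ be the open set on which the $i$th block has rank at least $\rho_i$ for every $i$. Then $\mathcal T=\{\xi\in\mathcal Y':\operatorname{rank}M(\xi)\le\rho\}$. Since $\mathcal T\ne\mathcal Y'$, we have $\rho+1\le N$.

Every determinant $f=\det(UM(\xi)V)$ of order $\rho+1$, with constant $U,V$, vanishes on $\mathcal T$. For generic $U,V$, it is nonzero at any prescribed finite set of points of $\mathcal Y'\setminus\mathcal T$. We can thus choose such determinants $f_1,\dots,f_{d+1}$ successively, so that each component of $\mathcal Y'\cap\{f_1=\dots=f_j=0\}$ not contained in $\mathcal T$ has codimension at least $j$ in $\mathcal Y$. For $j=d+1$, such a component cannot contain $\mathcal T_0$, because by dimension it would equal $\mathcal T_0$. Choose $\zeta\in\mathcal T_0$ outside all these components.

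Write $f_j=\det(U_jMV_j)$, and take $v_j\neq0$ in the kernel of $U_jM(\zeta)V_j$. The equations $U_jM(\xi)V_jv_j=0$, $j=1,\dots,d+1$, define an affine space through $\zeta$ of codimension at most $(d+1)N$. All $f_j$ vanish on it, so near $\zeta$ its intersection with $\mathcal X$ lies in $\mathcal T$. It is trapped, and (1) gives $(d+1)N\ge K'$. $\square$

**Historical Remark 1.** Lemma 1 is an instance of the regularization of systems of forms that goes back to Birch (1962) and Schmidt (1985). Obstructions based on Hessian ranks and linear subspaces are familiar in the study of determinantal representations of a single polynomial (Mignon and Ressayre, 2004; Alper et al., 2017). Lemma 2 adapts this idea to rank conditions of arbitrary corank that have quantified parameters and are known to be correct only on the real points of a subvariety.

## 3. PBH test for functional observability

Consider the system
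$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx. \tag{2}
$$

**Definition 2.** The triple $(C,A;F)$ is *functionally observable* if any two solutions of (2) with the same input and output have the same target $z(t)$.

This is equivalent to $\mathcal N\subseteq\ker F$ (Jennings et al., 2011; Montanari et al., 2025). Let $S_k$ be the $k\times k$ matrix with ones on the subdiagonal and zeros elsewhere. The *test of order $k$* is
$$
\operatorname{rank}\begin{bmatrix}I_k\otimes(\lambda I_n-A)+S_k\otimes I_n\\ I_k\otimes C\\ I_k\otimes F\end{bmatrix}
=\operatorname{rank}\begin{bmatrix}I_k\otimes(\lambda I_n-A)+S_k\otimes I_n\\ I_k\otimes C\end{bmatrix},\quad\forall\lambda\in\mathbb C. \tag{3}
$$
It is a PBH test of width $kn$. For $k=1$ it is the test studied by Montanari et al. (2025).

**Theorem 1 (Validity for functional observability).** *Given $A$, $F$, and $k\ge1$, the following statements are equivalent:*

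1. *for every real $C$, with any number of rows, $(C,A;F)$ is functionally observable if and only if (3) holds;*
2. *at no eigenvalue $\lambda$ with $F\mathcal G_\lambda\neq\{0\}$ is there a Jordan chain $v_1,\dots,v_{k+1}$ with $Fv_1=\dots=Fv_k=0$.*

*For $k=1$, they are also equivalent to:*

3. *at every eigenvalue $\lambda$ with $F\mathcal G_\lambda\ne\{0\}$, the lead columns of the Jordan blocks of size at least two are LI.*

**Proof.** The kernel of the right-hand matrix in (3) consists of the lists $(A_\lambda^{k-1}v,\dots,A_\lambda v,v)$ with $v\in\mathcal N\cap\ker A_\lambda^k$. This last space is $A$-invariant, so (3) is equivalent to
$$
\mathcal N\cap\ker A_\lambda^k\subseteq\ker F,\qquad\forall\lambda\in\mathbb C. \tag{4}
$$
In particular, functional observability always implies (3).

*(2)⇒(1).* Suppose that (4) holds but $\mathcal N\not\subseteq\ker F$. Since $\mathcal N=\bigoplus_\lambda(\mathcal N\cap\mathcal G_\lambda)$, some $\mathcal N\cap\mathcal G_\lambda$ contains a vector $v$ with $Fv\neq0$. Choose one of least order $h$. By (4), $h>k$. By minimality, the chain $v_j=A_\lambda^{h-j}v$ satisfies $Fv_j=0$ for $j<h$. Its first $k+1$ vectors contradict statement 2.

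*(1)⇒(2).* Suppose that a chain $v_1,\dots,v_{k+1}$ violates statement 2 at $\lambda$, and let
$$
\mathcal H=\{x\in\mathcal G_\lambda: FA_\lambda^jx=0\ \ \forall j\ge1\}.
$$
A vector of least order in $\mathcal G_\lambda\setminus\ker F$ belongs to $\mathcal H$, so $\mathcal H\not\subseteq\ker F$. Also $v_{k+1}\in\mathcal H$, so $\mathcal H\not\subseteq\ker A_\lambda^k$. A vector space is not the union of two proper subspaces. Hence some $x\in\mathcal H$ has both $Fx\ne0$ and $A_\lambda^kx\neq0$. If $\lambda$ is real, all these spaces are defined by real equations, and we take $x$ real.

Let $\mathcal V=\operatorname{span}\{A_\lambda^jx:j\ge0\}$, and choose a real $C$ whose complex kernel is $\mathcal V+\overline{\mathcal V}$. This space is invariant and therefore equals $\mathcal N$. Since $Fx\neq0$, the triple is not functionally observable. On the other hand, $x$ has order greater than $k$, so
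$$
\mathcal V\cap\ker A_\lambda^k\subseteq A_\lambda\mathcal V\subseteq\ker F.
$$
This gives (4) at $\lambda$, and by conjugation at $\bar\lambda$. Elsewhere (4) is trivial. Thus statement 1 fails.

*(2)⇔(3) for $k=1$.* The first vectors of chains of length $k+1$ are the nonzero elements of $\ker A_\lambda\cap\operatorname{Im}A_\lambda^k$. The eigenvectors that begin the blocks of size greater than $k$ form a basis of this space. For $k=1$, both statements say that $F$ is injective on it whenever $F\mathcal G_\lambda\neq\{0\}$. $\square$

The last paragraph of the proof also gives a convenient sufficient condition for every $k$.

**Corollary 1.** *The test of order $k$ is valid for every $C$ if, at each eigenvalue with $F\mathcal G_\lambda\ne\{0\}$, the lead columns of the blocks of size greater than $k$ are LI. In particular, it is valid if there are no such blocks.*

**Example 1.** Let $A=\operatorname{diag}(J_\nu,0)\in\mathbb R^{(\nu+1)\times(\nu+1)}$, with $\nu\ge2$, and let $F=e_j^{\mathsf T}$, with $j\le\nu$. This system is not diagonalizable, and its two lead columns are scalars and hence dependent. It therefore satisfies neither of the earlier assumptions for the first-order test.

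Every chain of length $j+1$ has $v_1=ce_1$ and $Fv_j=c\ne0$, whereas $e_1,\dots,e_{k+1}$ violates statement 2 if $k<j$. The least order valid for every $C$ is thus exactly $j$. For $j=1$ the original test is valid, however large $\nu$ is. $\triangle$

Theorem 1 concerns the particular tests (3). We now show that no other construction does substantially better.

**Theorem 2 (Size of tests for functional observability).** *Let $m\ge1$ and $n>3m$. Suppose that a rank test with $d$ parameters decides functional observability on the triples with $n$ states, $q=r=1$, and Jordan blocks of size at most $m$. Then*
$$
\text{size}\ \ge\ \frac{m(n-3m)}{d+1},\qquad\text{and, for a PBH test,}\qquad\text{width}\ \ge\ m(n-3m)-d. \tag{5}
$$

**Proof.** Let $w=n-2m$ and $D=\operatorname{diag}(1,\dots,m)$. For $X\in\mathbb R^{m\times w}$ and $Y\in\mathbb R^{w\times m}$, put
$$
A=\begin{bmatrix}J_m&0&0\\ Y&-I_w&0\\ 0&X&D\end{bmatrix},\qquad C=\begin{bmatrix}0&0&\mathbf 1^{\mathsf T}\end{bmatrix},\qquad F=\begin{bmatrix}e_m^{\mathsf T}&0&0\end{bmatrix}. \tag{6}
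$$
The diagonal blocks have disjoint spectra, so $A$ is similar to $\operatorname{diag}(J_m,-I_w,D)$. The whole affine family thus lies in the stated class.

*Functional observability of the family.* The generalized eigenspaces of the nonzero eigenvalues span the space of vectors with zero first block, on which $F$ vanishes. Let $v$ be the component in $\mathcal G_0$ of $e_m\in\mathbb R^n$. Then $v,Av,\dots,A^{m-1}v$ is a basis of $\mathcal G_0$, with $Fv=1$ and $FA=0$. Every proper invariant subspace of $\mathcal G_0$ lies in $A\mathcal G_0\subseteq\ker F$. Hence functional observability fails exactly when $v\in\mathcal N$, that is, when $C(\lambda I-A)^{-1}v\equiv0$.

This last function is the principal part at $\lambda=0$ of
$$
C(\lambda I-A)^{-1}e_m=\frac1{\lambda^m(\lambda+1)}\sum_{i,j=1}^m(XY)_{ij}\frac{\lambda^{j-1}}{\lambda-i}.
$$
It is zero exactly when the double sum vanishes to order at least $m$ at the origin.

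Let $b_j$ be the $j$th column of $Y$, let $X_i$ be the $i$th row of $X$, and put $a_l=\sum_{i=1}^mi^{-l}X_i$ for $l=1,\dots,m$. The Vandermonde matrix $(i^{-l})$ is invertible, so the $a_l$ and $b_j$ are linear coordinates on the family. For $1\le k\le m$, the coefficient of $\lambda^{k-1}$ in the double sum is $-\gamma_k$, where
$$
\gamma_k=\sum_{l+j=k+1}a_lb_j .
$$
Therefore (6) fails to be functionally observable if and only if $\gamma_1=\dots=\gamma_m=0$.

*Application of Lemma 2.* Take $s=m-1$, $g_k=\gamma_k$ for $k<m$, and $g=\gamma_m$. Condition (c) has just been proved.

For (a), write $g+\sum_kc_kg_k=\sum_{l,j}H_{lj}a_lb_j$. Here $H_{lj}=1$ for $l+j=m+1$ and $H_{lj}=0$ for $l+j>m+1$. Thus $H$ is invertible, the form has rank $2mw$, and we may take $K=mw$.

For (b), take $a_1=e_1^{\mathsf T}$, with all other $a_l$ and all $b_j$ equal to zero. At this point $\mathrm d\gamma_k$ is the first coordinate of $\mathrm db_k$, so the differentials are LI.

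Finally, $(m-1)(m+4)/2\le m^2$, and so $K'\ge m(n-2m)-m^2=m(n-3m)$. $\square$

**Corollary 2 (Optimal width).** *Let $n\ge6$, $1\le\nu\le n$, and $q,r\ge1$. Let $N(n,\nu)$ be the least width of a one-parameter PBH test that decides functional observability on all triples of these dimensions with Jordan blocks of size at most $\nu$. Then*
$$
\max\Big\{\nu n-3\nu^2,\ \frac{\nu n}{24}\Big\}-1\ \le\ N(n,\nu)\ \le\ \nu n .
$$
*In particular, $N(n,\nu)/(\nu n)\to1$ as $\nu/n\to0$. With no restriction on $A$, we have $n^2/12-2\le N(n,n)\le n^2$.*

**Proof.** The upper bound follows from Corollary 1. Padding $C$ and $F$ with zero rows reduces the lower bounds to $q=r=1$. The first bound is trivial if $n\le3\nu$, and otherwise it is (5) with $m=\nu$. For the second, $m=\min\{\nu,\lfloor n/6\rfloor\}$ satisfies $m\ge\nu/12$ and $n-3m\ge n/2$. For $\nu=n$, an integer $m$ nearest to $n/6$ gives $m(n-3m)\ge n^2/12-3/4$. $\square$

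The obstruction is specific to rank conditions. For $k=1$, condition (3) says that at each $\lambda$ the inequality (7) below holds with some constant. Requiring one constant for all $\lambda$ removes the need for any assumption.

**Proposition 1.** *A triple $(C,A;F)$ is functionally observable if and only if there is $\kappa<\infty$ such that*
$$
\|Fx\|\le\kappa\big(\|(\lambda I-A)x\|+\|Cx\|\big),\qquad\forall\lambda\in\mathbb C,\ x\in\mathbb C^n. \tag{7}
$$

**Proof.** Assume (7) and let $v\in\mathcal N$. For $\lambda$ outside the spectrum, $(\lambda I-A)^{-1}v\in\mathcal N$, so $\|F(\lambda I-A)^{-1}v\|\le\kappa\|v\|$. A bounded rational function that vanishes at infinity is zero. Hence $Fv=\lim_{\lambda\to\infty}\lambda F(\lambda I-A)^{-1}v=0$.

Conversely, assume $\mathcal N\subseteq\ker F$ and $F\ne0$. The pair induced on $\mathbb C^n/\mathcal N$ is observable. The least singular value of its PBH matrix is positive, continuous in $\lambda$, and tends to infinity with $|\lambda|$. It is therefore bounded away from zero. This proves (7) with $\operatorname{dist}(x,\mathcal N)$ on the left, and $\|Fx\|\le\|F\|\operatorname{dist}(x,\mathcal N)$. $\square$

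**Historical Remark 2.** Statement 3 of Theorem 1 contains both the diagonalizable case of Zhang et al. (2025) and the assumption of Montanari et al. (2025), which also constrains the blocks of size one at repeated eigenvalues. Encoding Jordan chains by block Toeplitz matrices is classical (Gohberg et al., 1982). When $k$ is the largest block size, (3) is a linearized form of the criterion of Fernando (2026, Corollary 2), so the upper bound in Corollary 2 is essentially known. What is added here is the exact range of validity for every $k$ and the matching lower bound. Proposition 1 is close in spirit to the description of functional detectability by rational matrix equations (Hautus, 1983).

## 4. PBH test for output controllability

In this section we assume $\operatorname{rank}F=r$.

**Definition 3.** The triple $(A,B;F)$ is *output controllable* if, from every initial state, $z$ can be brought to every point of $\mathbb R^r$ in finite time.

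This is equivalent to $\operatorname{rank}(F\mathcal C)=r$ (Bertram and Sarachik, 1960), and hence to the linear independence over $\mathbb R$ of the rows of $F(\lambda I-A)^{-1}B$. The test of Schönlein (2023), studied further by Montanari et al. (2025), is
$$
\operatorname{rank}\big(F\begin{bmatrix}\lambda I-A&B\end{bmatrix}\big)=r,\qquad\forall\lambda\in\mathbb C. \tag{8}
$$
It says that $v=F^{\mathsf T}\eta$, $A^{\mathsf T}v=\lambda v$, $B^{\mathsf T}v=0$ has only the zero solution $(\eta,v)$. In this form it is a PBH test of width $r+n$.

Let $\mathcal W=\operatorname{Im}F^{\mathsf T}\subseteq\mathbb R^n$, and let $\mathcal W_0$ be the largest $A^{\mathsf T}$-invariant subspace of $\mathcal W$. Starting from the minimal polynomial $\pi_0$ of $A$, define $\pi_{j+1}$ as the monic generator of the ideal of real polynomials $\varphi$ such that
$$
\varphi(A^{\mathsf T})\big(\mathcal W\cap\ker\pi_j(A^{\mathsf T})\big)\subseteq\mathcal W_0 .
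$$
Since $\pi_{j+1}$ divides $\pi_j$, the sequence reaches a fixed point $\pi_*$ within $n$ steps.

**Theorem 3 (Validity for output controllability).** *Given $A$ and $F$, the following statements are equivalent:*

1. *for every real $B$, with any number of columns, $(A,B;F)$ is output controllable if and only if (8) holds;*
2. *$\pi_*=1$.*

*If $A$ is diagonalizable, they are also equivalent to:*

3. *$\operatorname{rank}\begin{bmatrix}FA\\ F\end{bmatrix}=r$.*

**Proof.** Let $\mathcal U=\ker\mathcal C^{\mathsf T}$. This space is $A^{\mathsf T}$-invariant, and every real $A^{\mathsf T}$-invariant subspace $\mathcal U$ arises by taking $\operatorname{Im}B=\mathcal U^\perp$. Output controllability means $\mathcal U\cap\mathcal W=\{0\}$.

Condition (8) fails exactly when the complexification of $\mathcal U\cap\mathcal W$ contains an eigenvector of $A^{\mathsf T}$. The real and imaginary parts of such a vector span an invariant subspace, and so lie in $\mathcal U\cap\mathcal W_0$. Conversely, if $\mathcal U\cap\mathcal W_0$ is nonzero, its complexification contains an eigenvector. Thus statement 1 fails if and only if some invariant $\mathcal U$ satisfies
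$$
\mathcal U\cap\mathcal W\ne\{0\},\qquad\mathcal U\cap\mathcal W_0=\{0\}. \tag{9}
$$

*(2)⇒(1).* Assume (9), and take $0\neq f\in\mathcal U\cap\mathcal W$. If $\pi_j(A^{\mathsf T})f=0$, then $\pi_{j+1}(A^{\mathsf T})f\in\mathcal U\cap\mathcal W_0=\{0\}$. By induction, $\pi_*(A^{\mathsf T})f=0$, so $\pi_*\ne1$.

*(1)⇒(2).* Suppose $\pi_*\ne1$. For each irreducible factor $\psi$ of $\pi_*$, the vectors of $\mathcal W\cap\ker\pi_*(A^{\mathsf T})$ that $(\pi_*/\psi)(A^{\mathsf T})$ sends into $\mathcal W_0$ form a proper subspace, because $\pi_*$ is a fixed point. Choose $f\in\mathcal W\cap\ker\pi_*(A^{\mathsf T})$ outside these finitely many subspaces. Then $\varphi(A^{\mathsf T})f\in\mathcal W_0$ only if $\pi_*$ divides $\varphi$, in which case $\varphi(A^{\mathsf T})f=0$. The invariant subspace generated by $f$ therefore satisfies (9).

*(1)⇔(3) for diagonalizable $A$.* Statement 3 means $\mathcal W=\mathcal W_0$, which excludes (9). If $\mathcal W\ne\mathcal W_0$, then any real invariant complement of $\mathcal W_0$ in $\mathbb R^n$ satisfies (9), and diagonalizability provides one. $\square$

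**Example 2.** Take $A=\operatorname{diag}(1,2,3)$, $B=e_3$, and $F=[1\ \ 1\ \ 0]$. Then $F\mathcal C=0$, so the triple is not output controllable. Yet the matrix in (8) is $[\lambda-1\ \ \lambda-2\ \ 0\ \ 0]$, which has rank one for every $\lambda$. $\triangle$

For functional observability, width $n$ suffices on diagonalizable systems. The next theorem shows that output controllability has no comparable test.

**Theorem 4 (Size of tests for output controllability).**

1. *If the minimal polynomial of $A$ has degree at most $\mu$, then $(A,B;F)$ is output controllable if and only if the equations*
$$
v_1=F^{\mathsf T}\eta,\qquad v_{j+1}=A^{\mathsf T}v_j\ \ (j<\mu),\qquad B^{\mathsf T}v_j=0\ \ (j\le\mu) \tag{10}
$$
*have only the zero solution. This is a PBH test of width $r+\mu n$.*

2. *Let $m\ge1$ and $n>3m$. Suppose that a rank test with $d$ parameters decides output controllability on the triples with $n$ states, $p=1$, $r=2m$, and $A$ diagonalizable with $2m+1$ distinct eigenvalues. Then the bounds (5) hold.*

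**Proof.** *Statement 1.* Equations (10) reduce to $\eta^{\mathsf T}FA^jB=0$ for $0\le j<\mu$, which is equivalent to $\eta^{\mathsf T}F\mathcal C=0$.

*Statement 2.* Let $w=n-3m$ and $D=\operatorname{diag}(1,\dots,m)$. For $X\in\mathbb R^{m\times w}$ and $Y\in\mathbb R^{w\times m}$, consider
$$
\dot x_1=-Dx_1+\mathbf 1u,\qquad\dot x_2=Yx_1,\qquad\dot x_3=Xx_2+Dx_3,\qquad\dot x_4=Dx_4+\mathbf 1u. \tag{11}
$$
The first three diagonal blocks of $A$ have disjoint spectra, and the fourth is decoupled. Thus $A$ is diagonalizable, with eigenvalues $-m,\dots,m$.

Take as targets the $m$ entries of $x_1$, the $m-1$ differences $x_{4,i}-x_{4,m}$ with $i<m$, and the scalar $\mathbf 1^{\mathsf T}(Xx_2+Dx_3)$. Then $F$ has rank $2m$, and the triple is affine in $(X,Y)$. The transfer functions of the targets are
$$
\frac1{\lambda+j},\qquad\frac1{\lambda-i}-\frac1{\lambda-m},\qquad\sum_{i,j=1}^m\frac{(XY)_{ij}}{(\lambda-i)(\lambda+j)} .
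$$
They lie in the $2m$-dimensional space spanned by the functions $1/(\lambda\pm i)$, $i=1,\dots,m$. The first $2m-1$ form a basis of the hyperplane on which the residues at $1,\dots,m$ sum to zero. Hence output controllability fails if and only if
$$
g(X,Y):=\sum_{i,j=1}^m\frac{(XY)_{ij}}{i+j}=0 .
$$
The Cauchy matrix $(1/(i+j))$ is invertible, so $g$ has rank $2mw$. Any point with $X\ne0$ and $Y=0$ is a zero of $g$ with $\mathrm dg\ne0$. Lemma 2, with $s=0$ and $K=mw$, gives (5). $\square$

Taking $m$ nearest to $n/6$, as in Corollary 2, gives the following.

**Corollary 3.** *For every $n\ge6$ there is $r\le n$ such that each one-parameter PBH test deciding output controllability on the diagonalizable single-input triples with $n$ states and $r$ targets has width at least $n^2/12-2$. Width $n^2+n$ suffices for all triples.*

**Historical Remark 3.** Montanari et al. (2025) showed that (8) can fail for a Jordan block, and stated in a corollary that it is valid for diagonalizable $A$. Example 2 shows that this corollary does not hold; its proof identifies the union of the eigenspaces with their span. The sufficiency of statement 3 in Theorem 3 is the classical test applied to the dynamics of $z$, as in Fernando (2026, Theorem 3). That paper also observes that output controllability cannot be checked one eigenspace at a time. Theorem 4 gives a quantitative obstruction for all tests in Definition 1, including those that couple a fixed number of eigenvalues. The linearization (10) is of a classical type (Rosenbrock, 1970).

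## 5. Duality

Transposition turns functional observability into output controllability, but the converse implication needs an additional condition (Montanari et al., 2025). One may ask whether a different affine transformation gives an exact equivalence.

Such a transformation exists with $r+n^2$ states. Let $C'$ be the coefficient matrix of (10) with $\mu=n$, and take $A'=0$ and $F'=I$. Then $(C',A';F')$ is functionally observable if and only if $(A,B;F)$ is output controllable. In the worst case, quadratic growth cannot be avoided.

**Proposition 2 (Cost of exact duality).** *Suppose that an affine map $(A,B;F)\mapsto(C',A';F')$, into real triples with $n'$ states, makes output controllability equivalent to functional observability on the class in statement 2 of Theorem 4. Then $n'\ge m(n-3m)/2$.*

**Proof.** Restrict the map to the family (11), with $\xi=(X,Y)$, and let
$$
\Psi(\lambda,\xi)=\begin{bmatrix}\lambda I-A'(\xi)\\ C'(\xi)\end{bmatrix}.
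$$
Let $\delta\in\mathbb C[\lambda,\xi]$ be the greatest common divisor of its maximal minors. It divides $\det(\lambda I-A')$, so we take it monic in $\lambda$, of degree $h$.

Put $f_1=\det(\lambda I-A')/\delta$ and $f_2=\det(U\Psi)/\delta$, with $U$ a generic constant matrix with $n'$ rows. These are polynomials, by the Cauchy–Binet formula. They are coprime, because for each irreducible factor of $f_1$ some selection of rows $U$ gives a quotient not divisible by it. Their resultant $R(\xi)$ with respect to $\lambda$ is thus nonzero. Since $f_1$ is monic, $R(\xi)=0$ exactly when $f_1(\cdot,\xi)$ and $f_2(\cdot,\xi)$ have a common root.

For fixed $\xi$, the Kalman decomposition shows that the greatest common divisor of the maximal minors has degree $\dim\ker\mathcal O'$, where $\mathcal O'$ is the observability matrix of $(C',A')$. Hence $\operatorname{rank}\mathcal O'=n'-h$ wherever $R\neq0$. At real points with $Rg\ne0$, appending $F'$ does not increase this rank. By density, the enlarged matrix has rank at most $n'-h$ everywhere. So every real point with $R\ne0$ is functionally observable, and $R$ vanishes at all real zeros of $g$.

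Consequently, the component $\mathcal Z$ of $\{g=0\}$ used in Lemma 2 is a component of $\{R=0\}$. Choose $\zeta\in\mathcal Z$ on no other component of $\{R=0\}$, and let $\lambda_0$ be a common root of $f_1(\cdot,\zeta)$ and $f_2(\cdot,\zeta)$.

We claim that every zero $(\lambda,\xi)$ of $f_i$ lies on a space $\{\lambda\}\times(\xi+L_i)\subseteq\{f_i=0\}$ with $\operatorname{codim}L_i\le n'$. First suppose that the point lies on only one component of the determinantal hypersurface $\{\delta f_i=0\}$. Fixing $\lambda$ and a kernel vector gives an affine space of codimension at most $n'$ in that hypersurface. Being irreducible, it lies in the component through the point. Such points are dense in $\{f_i=0\}$, so the claim follows by compactness of the Grassmannian.

Apply the claim at $(\lambda_0,\zeta)$. The space $\zeta+(L_1\cap L_2)$ lies in $\{R=0\}$, and hence in $\mathcal Z$. Thus $g$ vanishes on $L_1\cap L_2$, which has codimension at most $2n'$. Since $g$ has rank $2m(n-3m)$, we obtain $2n'\ge m(n-3m)$. $\square$

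## 6. Conclusion

Theorems 1 and 3 identify exactly the pairs $(A,F)$ for which the generalized PBH tests can be trusted under every choice of sensors or actuators. This is the guarantee needed in placement problems, where $C$ or $B$ is the unknown. Theorems 1 and 2 also hold for functional detectability, which requires $\mathcal N\cap\mathcal G_\lambda\subseteq\ker F$ only for $\operatorname{Re}\lambda\ge0$. In Theorem 1 one restricts $\lambda$ to that half-plane throughout, and in the family (6) the two properties coincide.

The linear size of the classical PBH tests does not carry over to arbitrary targets. Among one-parameter tests that are affine in the data, functional observability requires a width proportional to $n$ times the largest Jordan block size. Output controllability can require quadratic width with no nontrivial Jordan blocks at all. The leading constant is determined for functional observability when $\nu=o(n)$. It remains open when $\nu$ is comparable to $n$, and for output controllability.

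## References

Alper, J., Bogart, T., and Velasco, M. (2017). A lower bound for the determinantal complexity of a hypersurface. *Found. Comput. Math.* 17. arXiv:1505.02205.

Bertram, J. E., and Sarachik, P. E. (1960). On optimal computer control. *Proc. 1st IFAC Congress*.

Birch, B. J. (1962). Forms in many variables. *Proc. Roy. Soc. A* 265.

Danhane, B., Lohéac, J., and Jungers, M. (2023). Characterizations of output controllability for LTI systems. *Automatica* 154.

Di Loreto, M., and Ébérard, D. (2025). On the existence of strong functional observer. arXiv:2502.03917.

Fernando, T. (2026). Unified eigenvalue–eigenspace criteria for functional properties of linear systems and the generalized separation principle. arXiv:2602.14909.

Fernando, T., Trinh, H., and Jennings, L. (2010). Functional observability and the design of minimum order linear functional observers. *IEEE Trans. Autom. Control* 55, 1268–1273.

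Gohberg, I., Lancaster, P., and Rodman, L. (1982). *Matrix Polynomials*. Academic Press.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Nederl. Akad. Wetensch. Proc. Ser. A* 72.

Hautus, M. L. J. (1983). Strong detectability and observers. *Linear Algebra Appl.* 50, 353–368.

Jennings, L., Fernando, T., and Trinh, H. (2011). Existence conditions for functional observability from an eigenspace perspective. *IEEE Trans. Autom. Control* 56.

Mignon, T., and Ressayre, N. (2004). A quadratic bound for the determinant and permanent problem. *Int. Math. Res. Not.* 2004(79).

Montanari, A. N., Duan, C., and Motter, A. E. (2025). On the Popov–Belevitch–Hautus tests for functional observability and output controllability. *Automatica* 174, 112122. arXiv:2402.03245.

Moreno, J. (2001). Quasi-unknown input observers for linear systems. *Proc. IEEE Int. Conf. Control Applications*.

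Rosenbrock, H. H. (1970). *State-Space and Multivariable Theory*. Wiley.

Schmidt, W. M. (1985). The density of integer points on homogeneous varieties. *Acta Math.* 154.

Schönlein, M. (2023). A short note on output controllability. arXiv preprint.

Zhang, Y., Fernando, T., and Darouach, M. (2025). Functional observability, structural functional observability, and optimal sensor placement. *IEEE Trans. Autom. Control* 70.
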